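# The Learning Coefficient of Gaussian Mixtures with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian learning of a Gaussian mixture in $\mathbb R^d$ that has $h$ more components than the truth, when weights, means and covariances are all unknown. The $\log n$ term of its marginal likelihood is governed by the learning coefficient, for which the available general results are upper bounds linear in $h$. We first prove an exact formula for this coefficient. It holds in all cases for $d=1$, and in every dimension when $h$ is large or the Dirichlet parameter $\alpha$ is small. The coefficient grows like $h^{d/(d+1)}$. We then identify two behaviours of the posterior: (1) below an explicit threshold for $\alpha$, all surplus components are emptied; (2) above it, none is. The threshold tends to zero as $h$ grows. Hence no fixed Dirichlet prior empties a sufficiently overfitted Gaussian mixture.

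## 1 Introduction

The number of clusters in a data set is rarely known. In Bayesian practice, one either compares the marginal likelihoods of mixtures of several sizes, or fits too many components and relies on the prior to switch off the surplus (Malsiner-Walli et al., 2016). Both procedures depend on how an overfitted mixture behaves. Such a model is singular, and the usual BIC penalty must be replaced by $\lambda\log n$, where $\lambda$ is the *learning coefficient* (Watanabe, 2009).

The basic example is the Gaussian mixture with unknown means and covariances. To our knowledge, no general formula for its learning coefficient was known, even on the real line. The singular BIC of Drton and Plummer (2017) uses upper bounds in its place. Suppose that there are $r$ true components, $h$ surplus components and $p=\binom{d+2}{2}$ parameters per component, including the weight. Under a Dirichlet$(\alpha)$ prior, the bound of Yamazaki and Watanabe (2003) and Rousseau and Mengersen (2011) is

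$$2\lambda\le rp-1+h\min\{\alpha,(p-1)/2\}.\tag{1}$$

Rousseau and Mengersen also prove that the surplus is emptied when $\alpha<(p-1)/2$, under a second-order identifiability condition. Gaussians violate that condition because they solve the heat equation: a spread of the means can be cancelled by a decrease of the covariances.

In this paper, we compute the effect of this cancellation. It changes both the growth of $\lambda$ and the threshold for $\alpha$.

## 2 Contributions and a Motivating Example

Fit three components to standard normal data on the line, with $\alpha=1$. The prior mass of the mixtures within distance $\varepsilon$ of the truth is about $\varepsilon^{2\lambda}$. One way to get this close is to match one component to the truth and make the other two weights at most $\varepsilon$. This has mass $\varepsilon^4$ and gives (1).

There is a cheaper way. The mixture

$$\tfrac16\,\mathcal N(-\sqrt3s,1-s^2)+\tfrac23\,\mathcal N(0,1-s^2)+\tfrac16\,\mathcal N(\sqrt3s,1-s^2)$$

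has the same first five moments as the truth. Mixtures of roughly this shape, with means $O(s)$ and variances $1+O(s^2)$, have mass about $s^9$. Their Hermite moment of degree $l$ is $O(s^l)$. For $s=\varepsilon^{1/4}$, only the degrees $l=1,2,3$ need tuning, each at a cost $\varepsilon/s^l$. The resulting mass is $\varepsilon^{15/4}$.

Is there a still cheaper way? We show the following.

1. **(Dimension one)** There is not. For any number of components and any $\alpha$, the better of the two mechanisms gives $\lambda$ exactly. See Theorem 4.1.
2. **(Any dimension)** The same holds when $h$ is large or $\alpha$ is small, provided that the cloud of components may shrink at different rates in different directions. This is also part of Theorem 4.1.
3. **(Posterior)** At an explicit value of $\alpha$, the posterior switches from emptying all surplus components to keeping all of them. See Theorem 4.2.

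## 3 Background

### 3.1 Notation

Let $W=\mathbb R^d\times\mathrm{Sym}_d$, a space of dimension $p-1$. For $w=(\mu,V)\in W$ and $g\in GL_d(\mathbb R)$, set

$$w(t)=\mu^\top t+\tfrac12t^\top Vt,\qquad [w]=\max\{|\mu|,\|V\|^{1/2}\},\qquad g\cdot w=(g\mu,gVg^\top).$$

Let $B=\{[w]\le1\}$. A *box* is a set $R(y,g)=y+g\cdot B$. Its volume is proportional to $|\det g|^{d+2}$. We write $|X|$ for the Lebesgue measure of a set. With $\beta$ ranging over $\mathbb N^d$, put

$$D_l=\#\{|\beta|\le l\}=\binom{l+d}{d},\qquad T_l=\sum_{|\beta|\le l}\beta_1=\binom{l+d}{d+1}.$$

Constants in $\lesssim$ and $\asymp$ may depend on all fixed data, including polynomial degrees. A positive constant $c$ *in an exponent* depends only on $d$. We write $A\lessapprox A'$ if $A\le C_\eta\delta^{-\eta}A'$ for every $\eta>0$, where $\delta$ (or $\varepsilon$) is the small parameter at hand.

### 3.2 The Model and Its Learning Coefficient

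For positive definite $V$, let $\mathcal N_w$ be the Gaussian density with mean $\mu$ and covariance $V$. The model is $f_\theta=\sum_{i=1}^Ha_i\mathcal N_{w_i}$. The truth $f_*$ has $r\ge1$ distinct components with positive weights, and $h=H-r\ge1$.

Under the prior $\Pi$, the weights are Dirichlet$(\alpha,\dots,\alpha)$. Independently, the $w_i$ are i.i.d. with a bounded density supported in a compact set $\mathcal W\subset\{V\succ0\}$. This density is bounded below near the true components.

With $K(\theta)=\mathrm{KL}(f_*\|f_\theta)$, the learning coefficient is defined by

$$\Pi(K\le\varepsilon^2)=\varepsilon^{2\lambda+o(1)}.$$

For analytic models, this is the real log canonical threshold. We do not assume that $K$ is analytic, and the existence of the exponent is part of our result.

## 4 The Learning Coefficient and the Phase Transition

For $i=1,\dots,d$, let $b_i=(d+2)(h+1)+d+1-2i$. Define

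$$\Gamma=\sum_{i=1}^d\ \min_{l\in\{1,2,\dots\}}\left(\frac{b_i}{l}+\frac{D_l}{d(d+1)}\right),\qquad \alpha_c=\alpha_c(d,h)=\frac{\Gamma-p}{h}.\tag{2}$$

**Theorem 4.1.** *There are $h_0(d)<\infty$ and $\alpha_0(d)>0$ such that, if $d=1$, or $h\ge h_0(d)$, or $\alpha\le\alpha_0(d)$, then*

$$2\lambda=rp-1+h\min\{\alpha,\alpha_c\}.$$

*In particular, for fixed $d,r,\alpha$ and $h\to\infty$,*

$$\lambda\sim\frac{\big((d+2)!\,h\big)^{d/(d+1)}}{2\,d!}.$$

For $d=1$, we have $\Gamma=\min_l\{3(h+1)/l+(l+1)/2\}$. The table gives some values for $d=r=\alpha=1$.

| $H$ | 2 | 3 | 4 | 5 | 10 | 15 |
|---|---|---|---|---|---|---|
| $\lambda$ | 3/2 | 15/8 | 11/5 | 5/2 | 29/8 | 9/2 |
| bound on $\lambda$ from (1) | 3/2 | 2 | 5/2 | 3 | 11/2 | 8 |
| $\alpha_c$ | 1 | 7/8 | 4/5 | 3/4 | 7/12 | 1/2 |

Now let $X_1,\dots,X_n$ be i.i.d. from $f_*$, and let $Z_n=\int\prod_m(f_\theta/f_*)(X_m)\,d\Pi$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, $\log Z_n=-\lambda\log n+o_P(\log n)$. If $d=1$ or $h\ge h_0(d)$, then for each $\eta>0$ the following events have posterior probability tending to one in probability.*

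1. *If $\alpha<\alpha_c$: the $h$ smallest weights all lie in $[n^{-1/2-\eta},n^{-1/2+\eta}]$.*
2. *If $\alpha>\alpha_c$: all $H$ weights exceed $n^{-\eta}$.*

**Remark 4.3.** For strongly identifiable families, the threshold is $(p-1)/2$ for every $h$. Here it is of order $h^{-1/(d+1)}$. On the line, for example, $\alpha=1/2$ empties nothing once $h\ge15$.

**Remark 4.4.** We do not settle the case where $d\ge2$, $h<h_0(d)$ and $\alpha>\alpha_0(d)$ all hold. Some restriction is necessary: for $d=2$ and $h=1$, (2) gives $\alpha_c=8/3$, whereas (1) caps the cost of a surplus component at $5/2$. We also do not compute $h_0(d)$ or the $\log\log n$ term of $\log Z_n$.

The theorems are proved in Appendices D and E. The lower bound on the prior mass extends the example of Section 2. Most of the work lies in the upper bound, which must exclude every other arrangement of the components.

## 5 Reduction to Random Heat Polynomials

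Fix $k\ge3$, and write $D=D_k$ and $T=T_k$. Let $\mathcal A$ be the algebra of polynomials in $t\in\mathbb R^d$ modulo terms of degree above $k$, with the monomials as an orthonormal basis. Put $\phi(w)=e^{w(t)}\in\mathcal A$. Its coefficients $\phi_\beta(w)$ are the Hermite (heat) polynomials, and

$$\phi(w+w')=\phi(w)\phi(w'),\qquad \phi_\beta(\mathrm{diag}(s)\cdot w)=s^\beta\phi_\beta(w).\tag{3}$$

We identify a vector $P\in\mathbb R^D$ with the function $P(w)=\langle P,\phi(w)\rangle$. We write $\|P\|$ for its Euclidean norm and $\|P\|_X=\sup_X|P|$. With $\Omega=\{[w]\le2\}$, its sublevel set is

$$E(P,\delta)=\{w\in\Omega:|P(w)|\le\delta\}.$$

Let $J_w$ be the $D\times p$ matrix with columns $t^\gamma\phi(w)$, $|\gamma|\le2$. The equation $J_w^\top P=0$ says that $P$ and its gradient vanish at $w$. Define a finite measure on polynomials by

$$\nu(\mathcal S)=\int_\Omega\mathrm{vol}_{D-p}\{P\in\mathcal S:\|P\|\le1,\ J_w^\top P=0\}\,dw.$$

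Appendix D shows that each surplus component of weight about $A$ contributes at most a factor $A^\alpha|E(P,\varepsilon/A)|$ to the prior mass, inside an integral against $\nu$. The upper bound therefore rests on the following estimate.

**Theorem 5.1.** *Suppose that $d=1$ or $h\ge h_0(d)$. Let $k$ be the least integer with $T_k>b_1$. For $0<\delta\le1$,*

$$\int|E(P,\delta)|^h\,d\nu(P)\lessapprox\delta^{h\alpha_c}.$$

The proof has two parts. Appendix A bounds the contribution of sublevel sets that are boxes. The exponent there is the largest fractional number of distinct monomials of degree at least three that fit a given budget of exponents, so the monomials of lowest degree determine it. Appendices B and C show that thin or curved sublevel sets contribute no more than boxes.

## 6 Further Related Literature

Aoyagi (2010) studies mixtures with a fixed variance through Vandermonde-type singularities. Kariya and Watanabe (2022) analyse marginal likelihood ratios for two-component tests of homogeneity. For three-layer networks with one input, square-root growth of the learning coefficient was found by Aoyagi and Watanabe (2005). Kurumadani (2026) gives upper bounds for networks by a counting rule of the kind used in our construction.

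The effect of the heat equation on estimation rates is studied by Chen and Chen (2003) and Ho and Nguyen (2016). Gauss quadrature is used for the same purpose by Wu and Yang (2020). Those rates are set by the single most degenerate configuration, whereas $\lambda$ depends on the volume of all nearly degenerate ones.

Several of our techniques have precedents. Rescaling coefficients by degree, as in (3), is the device used for flat kernels by Barthelmé and Usevich (2021) and for small random features by Pushkin et al. (2024). Moments of sublevel volumes, and counts of the semialgebraic sets that produce them, appear in the work of Basu et al. (2021) on Tarry's problem. Lemmas C.1 and C.3 follow the approach of Gressman (2019), who bounds convex hulls from below using derivatives and semistability. Lemma C.2 uses the two-ends reduction of Wolff (1995).

## 7 Conclusion

Surplus Gaussian components can share the cost of matching low-degree moments, so their total cost is sublinear in their number. As a result, the penalty (1) can be much too large, and a Dirichlet parameter that is meant to empty the surplus must decrease with $h$. The case of few surplus components in dimension $d\ge2$, under a prior that is not sparse, remains open.

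## References

- Aoyagi, M. (2010). A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities. *Commun. Stat. Theory Methods* 39.
- Aoyagi, M. and Watanabe, S. (2005). Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Trans.* J88-D-II.
- Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42.
- Basu, S., Guo, S., Zhang, R. and Zorin-Kranich, P. (2021). A stationary set method for estimating oscillatory integrals. arXiv:2103.08844.
- Burguet, D. (2008). A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168.
- Chen, H. and Chen, J. (2003). Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statist. Sinica* 13.
- Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *J. R. Stat. Soc. B* 79.
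- Gressman, P. (2019). On the Oberlin affine curvature condition. *Duke Math. J.* 168.
- Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44.
- Kariya, N. and Watanabe, S. (2022). Asymptotic analysis of singular likelihood ratio of normal mixture by Bayesian learning theory for testing homogeneity. *Commun. Stat. Theory Methods* 51.
- Kurumadani, Y. (2026). Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785.
- Malsiner-Walli, G., Frühwirth-Schnatter, S. and Grün, B. (2016). Model-based clustering based on sparse finite Gaussian mixtures. *Stat. Comput.* 26.
- Pila, J. and Wilkie, A. (2006). The rational points of a definable set. *Duke Math. J.* 133.
- Pushkin, D., Berthier, R. and Abbe, E. (2024). On the minimal degree bias in generalization on the unseen for non-Boolean functions. *ICML*.
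- Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Wolff, T. (1995). An improved bound for Kakeya type maximal functions. *Rev. Mat. Iberoam.* 11.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Yamazaki, K. and Watanabe, S. (2003). Singularities in mixture models and upper bounds of stochastic complexity. *Neural Networks* 16.

## Appendix A: The Contribution of Boxes

**Lemma A.1.** *Let $k$ be as in Theorem 5.1 and $j=k-1$. Assume $d=1$ or $j\ge2d$. Put $j_i=j+1$ if $b_i\ge T_j$, and $j_i=j$ otherwise. Then*

$$\Gamma=D_j+\sum_i\frac{b_i-T_j}{j_i}.\tag{4}$$

*Moreover, for all $s\in(0,\infty)^d$ and $\delta>0$,*

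$$\prod_is_i^{\,b_i-d-2}\prod_{3\le|\beta|\le k}\min\{1,\delta/s^\beta\}\le\delta^{h\alpha_c}.\tag{5}$$

*Proof.* We have $T_l=lD_l/(d+1)$ and $T_{l+1}-T_l=(l+1)(D_{l+1}-D_l)/d$. So the expression minimized in (2) equals $D_l/d+(b_i-T_l)/l$ at $l$, and $D_l/d+(b_i-T_l)/(l+1)$ at $l+1$. Its minimum is therefore attained at $l+1$ when $T_l\le b_i\le T_{l+1}$. Since $b_1-b_d\le j\le T_j-T_{j-1}$, this gives (4).

Next we construct weights $x_\beta\in[0,1]$, $|\beta|\le k$, with $\sum x_\beta\beta=b$ and $\sum x_\beta=\Gamma$. Start from $x_\beta=\mathbf 1\{|\beta|\le j\}$, and put $y_i=b_i-T_j$.

- If $y_d<0$, then all $|y_i|\le j$. Add $y_i/j_i$ to the weight of $\beta=j_ie_i$, for each $i$.
- If $y_d\ge0$, put $u=\max\{0,y_1-k\}$. The monomials of degree $k$ other than pure powers have exponents summing to $(T_k-T_j-k)\mathbf 1$. Give them a common weight in $[0,1]$ so that they contribute $u\mathbf 1$. Give $ke_i$ the weight $(y_i-u)/k\in[0,1]$.

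In both cases $x_\beta=1$ for $|\beta|\le2$. Now use $\min\{1,z\}\le z^{x_\beta}$, together with $T_2=d+2$ and $D_2=p$, to get (5). ∎

The first paragraph of the proof also shows that $\alpha_c>0$ for all $d$ and $h\ge1$, because every $b_i$ exceeds $T_2$.

**Lemma A.2.** *Let $l\ge2m+2$, $\deg Q\le m$ and $[w]\ge1$. The Taylor coefficients of $Qe^{w}$ of degree at most $l$ have norm $\gtrsim[w]^{l-2m-1}\|Q\|$.*

*Proof.* We claim that, for $Q\ne0$ and $w\ne0$, the parts of degrees $l-m-1,\dots,l$ cannot all vanish. Restricting to a generic line, we may assume $d=1$. The function $y=Qe^w$ is annihilated by $\mathcal L=Q\partial-(Q'+w'Q)$.

Suppose that $y=y_0+y_1$, where $\deg y_0\le l-m-2$ and $y_1=O(t^{l+1})$. Then $\mathcal Ly_0$ has degree below $l$ and $\mathcal Ly_1=O(t^l)$. Hence $\mathcal Ly_0=0$, and $y_0$ is a multiple of $y$. It is nonzero because $y$ vanishes to order at most $m$. This is impossible, since $y$ is not a polynomial.

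By compactness, these parts have norm $\gtrsim\|Q\|$ when $[w]=1$. In general, apply this to $Q(t/[w])$ and $w(t/[w])$, and scale back. ∎

We will twice use Jacobi's identity for complementary minors, in the following form. For $M\succ0$ and $w$ in a bounded set,

$$\mathrm{vol}_{D-p}\{P:J_w^\top P=0,\ P^\top MP\le1\}\asymp\big(\det M\cdot\det J_w^\top M^{-1}J_w\big)^{-1/2}.\tag{6}$$

Here $\det J_w^\top J_w\asymp1$, because the rows with $|\beta|\le2$ form a unitriangular block.

Call $Y\subset W$ *$g$-separated* if $[g^{-1}\cdot(y-y')]\ge1$ for distinct $y,y'\in Y$.

**Lemma A.3.** *Let $k_1=3$ if $d=1$, and $k_1=7$ otherwise. Assume $k\ge k_1$ and $\delta\le1$. Let $g$ have singular values $s_i\ge\delta^{1/k_1}$, and let $Y\subset\{[y]\le3\}$ be $g$-separated. For any fixed $C$,*

$$\sum_{y\in Y}\nu\{\|P\|_{R(y,g)}\le C\delta\}\lessapprox\prod_{3\le|\beta|\le k}\min\{1,\delta/s^\beta\}.$$

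*Proof.* Rotations and bounded translations of $W$ act on polynomials by uniformly bounded invertible maps, which permute the spaces $\ker J_w^\top$. So we may take $g=\mathrm{diag}(s)$ and expand $P$ around $y$. By (3), its coefficients are $O(r_\beta)$, where $r_\beta=\min\{1,\delta/s^\beta\}$.

Let $G(z)\ge1$ be the largest absolute $p\times p$ minor among the rows $|\beta|\le k_1$ of $J_z$. On these rows $r_\beta=\delta/s^\beta$, so

$$r_\beta\,(J_{w-y})_{\beta\gamma}=r_\gamma\,(J_{g^{-1}\cdot(w-y)})_{\beta\gamma}.$$

Applying (6) with $M=\mathrm{diag}(r_\beta^{-2})$ bounds the sum in the lemma by a constant times

$$\prod_{3\le|\beta|\le k}r_\beta\int_\Omega\sum_{y\in Y}\frac{dw}{G(g^{-1}\cdot(w-y))}.$$

Multiplication by $\phi(z')$ is boundedly invertible for $[z']\le1$, so $G(z+z')\asymp G(z)$. The inner sum is thus $\lesssim\int_{[z]\le6/\delta}dz/G(z)$.

For $d\ge2$, Lemma A.2 with $(m,l)=(2,7)$ gives $G(z)\gtrsim[z]^{2p}$. Since $2p>d(d+2)$, the integral is bounded. For $d=1$, the rows $1,2,3$ have minor $\mu(\mu^2-3V)/6$. Substituting $V'=\mu^2-3V$ shows that the integral is $O(\log^2(2/\delta))$. ∎

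## Appendix B: Proof of Theorem 5.1 for $d=1$

For an open set $O\subset W$, let

$$\Phi_O(P,\delta)=\sup_R\frac{|R|\,\delta}{\delta+\|P\|_R},$$

where $R$ ranges over the boxes $R(y,s)\subset O$ with $0<s\le1$.

**Lemma B.1.** *For $O=\{[w]<3\}$, we have $|E(P,\delta)|\lessapprox\Phi_O(P,\delta)+\delta$, uniformly in $P$.*

*Proof.* The *order* of $P\ne0$ at $w$ is the least $m$ with $\partial_\mu^mP(w)\ne0$. It is at most $k$. We prove the following claim by induction on $m$.

*If $P_0$ has order $m$ at a point $w_0$ of an open set $O$, there is a neighbourhood $O'$ of $w_0$ such that*

$$|\{w\in O':|P(w)|\le\delta\}|\lesssim L^m\big(\Phi_O(P,\delta)+2^{-L}\big),$$

*uniformly for $P$ near $P_0$, $\delta>0$ and $L\ge1$.*

Recall that $\partial_VP=\frac12\partial_\mu^2P$. If $m\le2$, then $P_0$ or its gradient is nonzero at $w_0$. The measure is then $\lesssim\min\{1,\delta\}\lesssim\Phi_O$.

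Let $m\ge3$. By the implicit function theorem, each $P$ near $P_0$ has a point $y$ near $w_0$ at which $\partial_\mu^{m-1}P=\partial_\mu^{m-2}P=0$. Write $P(y+z)=\sum_lc_l\phi_l(z)$, and put $\rho=\max_{l\le m-3}|c_l/c_m|^{1/(m-l)}$. Then $\rho\to0$ as $P\to P_0$. For $s\ge\rho$,

$$\frac{P(y+s\cdot z)}{c_ms^m}=Q(z)+O(s),\qquad Q=\phi_m+\sum_{l\le m-3}u_l\phi_l,\quad|u_l|\le1,$$

where the error is measured in the coefficient norm. If $s=\rho>0$, then $\max|u_l|=1$.

We have $\partial_\mu^{m-1}Q=\mu$ and $\partial_\mu^{m-2}Q=(\mu^2+V)/2$. So $Q$ has order below $m$ at $z$ unless $z=0$ and $u=0$. In particular, this holds on the compact set of pairs $(Q,z)$ with $[z]\le1$ and either $[z]\ge1/2$ or $\max|u_l|=1$. The induction hypothesis, with the open set $\{[z]<2\}$, applies uniformly near this compact set. It therefore applies to the rescaled polynomials for all $s\le s_0$, if $s_0$ is small.

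Cover $R(y,s_0)$ by $O(L)$ dyadic annuli and a central box of radius $\max\{\rho,2^{-L}\}$. After scaling back, each annulus contributes $\lesssim L^{m-1}(\Phi_O+2^{-L})$. So does the central box if its radius is $\rho$. Otherwise its volume is $O(2^{-L})$. This proves the claim.

The lemma follows by homogeneity in $(P,\delta)$, compactness of $\{\|P\|=1\}\times\Omega$, and the choice $L=\log_2(2/\delta)$. ∎

*Proof of Theorem 5.1 for $d=1$.* Up to a constant, $\Phi_O$ is at most the largest value of $s^3\delta/\delta'$ over dyadic $s\le1$ and $\delta'\ge\delta$ such that $\|P\|_{R(y,s)}\lesssim\delta'$ for some $y$. We may take $y$ in a fixed maximal $s$-separated subset of $O$.

Pairs with $s^3\le\delta'$ give a value of at most $\delta$. There are $O(\log^2(2/\delta))$ other pairs. By Lemma A.3 and (5), each contributes $\lessapprox(\delta/\delta')^h(\delta')^{h\alpha_c}$ to $\int\Phi_O^h\,d\nu$. Taking $l=3$ in (2) shows that $\alpha_c\le1$. Hence every contribution is $\lessapprox\delta^{h\alpha_c}$, and Lemma B.1 concludes the proof. ∎

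## Appendix C: Proof of Theorem 5.1 for $d\ge2$

Throughout this appendix, $k$ is large in terms of $d$. For a bounded set $X\subset W$, let $\mathcal C(X)$ be the closed convex hull of $\pm\phi(X)$, and let $\Delta(X)=|\mathcal C(X)|$. The support function of $\mathcal C(X)$ is $P\mapsto\|P\|_X$. We use three elementary facts.

**(a)** The map $w\mapsto y+g\cdot w$ acts on $\phi(w)$ through $\pi(y,g):Q(t)\mapsto e^{y(t)}Q(g^\top t)$, which has determinant $(\det g)^T$. Put $\sigma=T/(d+2)$. Then $|X|^\sigma/\Delta(X)$ is invariant under these maps, and $\Delta(R)\asymp|R|^\sigma$ for boxes.

**(b)** The supremum of $|P|$ on $R(y,g)$ is comparable to its supremum on the flat ellipsoid $\{y+(gx,0):|x|\le1\}$. Indeed, the vectors $\phi(x,0)$ with $|x|\le1$ span $\mathcal A$.

**(c)** Let $\mathcal K\subset\mathcal A$ be a symmetric convex body. Let $\mathcal K_l$ consist of the degree-$l$ parts of its elements of degree at most $l$. Then $|\mathcal K|\gtrsim\prod_l|\mathcal K_l|$. To see this, lift a basis of maximal determinant from each $\mathcal K_l$; the lifts form a block triangular matrix.

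Below, *semialgebraic* means semialgebraic of complexity bounded in terms of $d$ and $k$. By quantifier elimination and semialgebraic choice, all our constructions preserve this property.

We use the Yomdin–Gromov lemma (Pila and Wilkie, 2006; Burguet, 2008). It states that a semialgebraic subset of a unit ball, of dimension at most $q$, is the union of the images of $O(1)$ maps from $(0,1)^q$ with $C^k$ norm $O(1)$. The constants depend only on $k$, the ambient dimension and the complexity.

**Lemma C.1.** *Let $F\subset\mathbb R^q$ be bounded and semialgebraic, with $|F|>0$. Let $f$ be a semialgebraic map from $F$ into a symmetric convex body $\mathcal K$. There is a $C^k$ map $\Psi$ from a neighbourhood of $0\in\mathbb R^q$ into $F$ such that $f\circ\Psi$ is $C^k$ and*

$$|\det\Psi'(0)|\gtrsim|F|,\qquad\partial^\gamma(f\circ\Psi)(0)\in O(1)\,\mathcal K\quad(|\gamma|\le k).$$

*The constants do not depend on the shape of $\mathcal K$.*

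*Proof.* Scale $F$ into the unit ball, put $\mathcal K$ in John position, and parametrize the graph of $f$. One chart projects onto a subset of $F$ of measure $\gtrsim|F|$. By the area formula, its Jacobian is $\gtrsim|F|$ at some point. ∎

The next two lemmas bound a subset of $W$ through its slices at fixed $V$ and through its projection onto $V$.

**Lemma C.2.** *Let $F\subset\mathbb R^d$ be semialgebraic and contained in a ball of radius $\tau\ge1$. Suppose that every ellipsoid in $F$ has volume $O(1)$. For every $V$ and $\eta\in(0,1)$,*

$$|F|\lesssim_\eta\tau^{d\eta}\max\{1,\Delta(F\times\{V\})\}^{(1-c)/T}.$$

*Proof.* Assume $|F|>0$. By (a), we may take $V=0$ and omit it. Choose an ellipsoid $\mathcal E$ that maximizes $|F\cap\mathcal E|/|\mathcal E|^\eta$ up to a factor of two, and put $F'=F\cap\mathcal E$. Then $|F|\lesssim\tau^{d\eta}|F'|^{1-\eta}$. It suffices to prove that $\Delta(F')\gtrsim_\eta|F'|^{(1+c)T}$.

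Map $\mathcal E$ affinely to the unit ball, and let $F''$ be the image of $F'$. Let $u(x)$ be the distance from $x$ to the complement of $F''$. Let $\ell\in(0,1]$ be a median of $u$ on $F''$.

*Points with $u\ge\ell$.* These carry at least half of the measure. By the choice of $\mathcal E$, every ellipsoid containing them has volume $\gtrsim_\eta1$. So they include the vertices of a simplex of volume $\gtrsim_\eta1$.

A polynomial of degree at most $k$ is determined by its derivatives of order at most $m=\lfloor dk/(d+1)\rfloor$ at these vertices. Indeed, each monomial of degree $k$ in the $d+1$ barycentric coordinates has some exponent at least $k/(d+1)$, and its coefficient can be read off at the corresponding vertex. Since $F''$ contains a ball of radius $\ell$ around each vertex, $\|P\|\lesssim_\eta\ell^{-m}\|P\|_{F''}$. Thus $\mathcal C(F'')$ contains a centred ball of radius $\gtrsim_\eta\ell^m$.

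*Points with $0<u\le\ell$.* Discard the null set where $u$ is not differentiable, and apply Lemma C.1 to $f(x)=(x,u(x)/\ell,\phi(x))$. Let $s_1\ge\dots\ge s_d$ be the singular values of $A=\Psi'(0)$. Since $|\nabla u|=1$,

$$s_1\lesssim1,\qquad s_d\lesssim\ell,\qquad\textstyle\prod_is_i\gtrsim|F''|.$$

Multiply by $\phi(-\Psi(0))$, which is a bounded map of determinant one. This turns $\partial^\gamma(\phi\circ\Psi)(0)$ into a polynomial of degree $|\gamma|$ with top part $(A^\top t)^\gamma$.

Combining the two kinds of points in (c), and using singular coordinates for $A$, we get

$$\Delta(F'')\gtrsim_\eta\prod_{|\beta|\le k}\max\{s^\beta,\ell^m\}.$$

If $\beta_d\ge k-k/(2d+2)$, then $\ell^m/s^\beta\gtrsim\ell^{-k/(2d+2)}$. The fraction of indices with this property is bounded below in terms of $d$ alone. Since $T=kD/(d+1)$, it follows that $\Delta(F'')\gtrsim_\eta|F''|^T\ell^{-cT}$.

By (a), the same inequality holds for $F'$. Finally, $F'$ contains an ellipsoid of volume comparable to $\ell^d|\mathcal E|$. Hence $\ell^{-d}\gtrsim|\mathcal E|\ge|F'|$, which gives the required bound. ∎

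**Lemma C.3.** *Let $F\subset\mathrm{Sym}_d$ be bounded and semialgebraic. Suppose that a bounded set $U$ contains, for each $V\in F$, a box $R((\mu(V),V),g(V))$ with $|\det g(V)|=1$, depending semialgebraically on $V$. Then*

$$\Delta(U)\gtrsim|F|^{a},\qquad a=\frac{2}{d(d+1)}\sum_{|\beta|\le k}\Big\lfloor\frac{|\beta|}{2}\Big\rfloor.$$

*As $k\to\infty$, we have $a\sim T/(d+1)$.*

*Proof.* Assume $|F|>0$. Write $w=(\mu(V),V)$, and let $g_1,\dots,g_d$ be the columns of $g(V)$. By (a), the vectors $\phi(w)$ and $(g_i^\top t)\phi(w)$ lie in $O(1)\,\mathcal C(U)$. Apply Lemma C.1 to these $d+1$ functions of $V$, and let $L=\Psi'(0)$. Both $w$ and $g$ are $C^k$ along the chart, since they are polynomial functions of these vectors.

Let $\mathcal K=\phi(-w)\,\mathcal C(U)$, with $w$ taken at $\Psi(0)$. After this multiplication, the derivatives of order $i$ are polynomials of degrees $2i$ and $2i+1$. Their top parts are products of $i$ quadratic forms given by columns of $L$, times a linear form given by a column of $g$ in the odd case.

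Write $l=2i+e\le k$, with $e\in\{0,1\}$. Identify forms of degree $l$ with the symmetric tensors in $\mathrm{Sym}_d^{\otimes i}\otimes(\mathbb R^d)^{\otimes e}$. Multiplication of forms is then the orthogonal symmetrizing projection $S$. Up to a constant, $\mathcal K_l$ contains the image of the unit ball under $SM$, where $M=L^{\otimes i}\otimes g^{\otimes e}$. By polar decomposition, we may take $L$ and $g$ positive definite.

Jensen's inequality, applied in an eigenbasis of $SM^2S$ on the range of $S$, gives

$$\tfrac12\log\det\big(SM^2S|_{\mathrm{ran}\,S}\big)\ge\mathrm{tr}(S\log M)=\mathrm{rank}(S)\,\frac{2i\log\det L}{d(d+1)}.$$

For the equality, note that $S$ is an average of permutation operators. Its partial traces onto one or two factors are therefore multiples of the identity on $\mathbb R^d$ and on $\mathrm{Sym}_d$, respectively. Also $\mathrm{tr}\log g=0$. Now sum over $l$, and use (c) and $\det L\gtrsim|F|$. ∎

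**Lemma C.4.** *If $|\det g|=1$, then $\Delta(B\cup R(y,g))\gtrsim\max\{\|g\|,[y]\}^{cT}$.*

*Proof.* Up to a constant, the left side is at least the product of those singular values of $\pi(y,g)$ that exceed one. So it dominates every minor of $\pi(y,g)$.

After rotations, $g=\mathrm{diag}(s)$ with $s_1=\|g\|$ and $s_i\ge s_1^{1-d}$. The matrix $\pi(y,g)$ is then triangular, with diagonal entries $s^\beta$. The indices with $\beta_1\ge k-k/(2d)$ form a fraction bounded below in terms of $d$, and they satisfy $s^\beta\ge s_1^{k/2}$. Their principal minor gives the bound $\|g\|^{cT}$.

If $[y]\ge1$, take $m=\lfloor k/4\rfloor$. The substitution $t\mapsto g^\top t$ preserves volume on polynomials of degree at most $m$. By Lemma A.2, multiplication by $e^{y}$ expands that volume by a factor $\gtrsim[y]^{(k-2m-1)D_m}\ge[y]^{cT}$. ∎

*Proof of Theorem 5.1 for $d\ge2$.* By the choice of $k$, we have $h<\sigma$. As $h\to\infty$,

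$$h/\sigma\to1,\qquad D/h\to0,\qquad\alpha_c\to0.\tag{7}$$

We may therefore assume $\alpha_c\le1/8$. It then suffices to consider small $\delta$ and polynomials with $\|P\|\le1$ for which $E=E(P,\delta)$ has measure at least $\delta^{1/8}$.

*Step 1: inner boxes.* For $w\in E$, let $\rho(w)$ be the largest $|\det g|$ such that $\|g\|\le2$ and $|P|\le2\delta$ on $\{w+(gx,0):|x|\le1\}$. Since $P$ is uniformly Lipschitz on bounded sets, $\delta^d\lesssim\rho(w)\lesssim1$. So for some dyadic $\rho$, the set $E'=\{w\in E:\rho\le\rho(w)<2\rho\}$ satisfies $|E|\lessapprox|E'|$.

For $w\in E'$, choose semialgebraically an admissible $g_w$ with $|\det g_w|=\rho$. Let $U=\bigcup_{w\in E'}R(w,g_w)$. By (b), $\|P\|_U\lesssim\delta$.

*Step 2: a gain for sets that are far from boxes.* Fix $w_0\in E'$, and use (a) to transform $R(w_0,g_{w_0})$ into $B$. In these coordinates, let $\Theta=\Delta(U)\gtrsim1$. Let $\tau$ be $\sup_{E'}\max\{\|g_w\|,[w]\}$, rounded up to a power of two. Then $1\le\tau\lesssim\delta^{-d}$, and Lemma C.4 gives $\Theta\gtrsim\tau^{cT}$.

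Every ellipsoid in a slice of $E'$ has its centre in $E'$, and thus has volume $O(1)$. Apply Lemma C.2 to the slices of $E'$ and Lemma C.3 to its projection. This gives

$$|E'|\lessapprox\Theta^{1/a+(1-c)/T}.$$

For large $k$, the exponent is at most $(1-c')/\sigma$, where $c'>0$ depends only on $d$. Hence $|E'|^\sigma\lessapprox\Theta\,\tau^{-c\sigma}$, with a new $c$.

Return to the original coordinates. The box $R=R(w_0,2\tau g_{w_0})$ contains $U$, and

$$|E|^\sigma\lessapprox\Delta(U)\,\tau^{-c\sigma},\qquad\Delta(R)\lesssim\tau^{dT}\Delta(U).\tag{8}$$

Let $s_1\ge\dots\ge s_d$ be the singular values of $2\tau g_{w_0}$. Since $E'\subset R\cap\Omega$, we have $|E'|\lesssim s_d$. Therefore $\delta^{1/8}\lessapprox s_d\le s_1\lesssim\delta^{-d}$.

*Step 3: discretization.* In singular values, Haar measure on $GL_d$ has density proportional to $\prod_{i<l}|s_i^2-s_l^2|\prod_is_i^{-d}$. For each dyadic vector $s$, a packing argument thus gives a list of $\lesssim\prod_is_i^{d+1-2i}$ matrices with the following property. Every $g$ with singular values in those dyadic ranges satisfies $\|g^{-1}g'\|,\|g'^{-1}g\|\le2$ for some listed $g'$.

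For each listed $g'$, fix a maximal $g'$-separated set $Y\subset\Omega$. We may enlarge $R$ to a listed box $R(y,3g')$ with $y\in Y$, keeping (8).

In the coordinates where this box is $B$, take the grid whose spacing is a small constant times $\tau^{-2d}$. In Step 2, each normalized $g_w$ had smallest singular value at least $\tau^{1-d}$. So the grid is as dense as we wish in the coordinates of each $R(w,g_w)$. The supremum of any polynomial in our space on $U$ is therefore comparable to its maximum over the grid points in $U$.

Choose $D$ of these points whose vectors $\phi$ have maximal determinant. They form a set $X\subset R$ with $\Delta(X)\gtrsim\Delta(U)$ and $\|P\|_X\lesssim\delta$. Given $R$ and $\tau$, there are $\lesssim\tau^{2d(p-1)D}$ possible sets $X$.

*Step 4: summation.* The symmetric convex body $\{\|P\|_X\le C\delta\}$ contains $\{\|P\|_R\le\delta\}$. By polarity, their volume ratio is $\asymp\Delta(R)/\Delta(X)$. So the first is covered by $\lesssim\Delta(R)/\Delta(X)$ translates of the second. Intersect each translate with the unit ball of $\ker J_w^\top$, and subtract a point of the intersection. This shows that

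$$\nu\{\|P\|_X\le C\delta\}\lesssim\frac{\Delta(R)}{\Delta(X)}\,\nu\{\|P\|_R\le\delta\}.$$

By (8) and $\Delta(R)\asymp|R|^\sigma$, the polynomials assigned to a pair $(R,\tau)$ contribute

$$\lessapprox|R|^h\,\nu\{\|P\|_R\le\delta\}\;\tau^{-ch+dT(1-h/\sigma)+2d(p-1)D}$$

to $\int|E|^h\,d\nu$. By (7), the exponent of $\tau$ is negative for $h\ge h_0(d)$, so the sum over dyadic $\tau$ is bounded.

Sum over $y$ by Lemma A.3, and then over the listed $g'$ for a given $s$. Up to $\lessapprox$, the result is the left side of (5). There are only polylogarithmically many vectors $s$, so the theorem follows. ∎

## Appendix D: Proof of Theorem 4.1

Let $M_\theta(t)=\sum_ia_ie^{w_i(t)}$ be the moment generating function of $f_\theta$, and let $M_*$ be that of $f_*$. Write $|F|_l$ for the norm of the Taylor coefficients of $F$ of degree at most $l$. The divergence $K$ dominates the squared Hellinger distance, and moments are uniformly bounded on $\mathcal W$. By Cauchy–Schwarz, for every fixed $l$,

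$$|M_\theta-M_*|_l\lesssim K(\theta)^{1/2}.\tag{9}$$

**Lemma D.1.** *Fix $k$ and $w^0\in\mathcal W^H$. Let $z_1,z_2,\dots$ be the distinct points among the $w_i^0$ and the true components. Let $a_l^*\ge0$ be the true weight at $z_l$, and put*

$$F_l=\sum_{i:\,w_i^0=z_l}a_ie^{(w_i-z_l)(t)}-a_l^*.$$

*There are $k^*$ and a neighbourhood of $w^0$ on which $\sum_l|F_l|_k\lesssim|M_\theta-M_*|_{k^*}$.*

*Proof.* The Taylor coefficients of $\sum_{i=0}^Ha_ie^{y_i(t)}$ are polynomials in $(a,y)$. By Hilbert's basis theorem, their ideal is generated by those of degree at most some $k'\ge k$. By the homogeneity in (3), each higher coefficient is a combination of these with multipliers that vanish at $y=0$. So any fixed higher coefficient of $F_l$ is $o(1)|F_l|_{k'}$ as $w\to w^0$.

The functions $t^\beta e^{z_l(t)}$, $|\beta|\le k'$, are linearly independent, as one sees from their growth on generic lines. They remain independent after truncation at some degree $k^*$. Since $M_\theta-M_*=\sum_le^{z_l}F_l$,

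$$\sum_l|F_l|_{k'}\lesssim|M_\theta-M_*|_{k^*}+o(1)\sum_l|F_l|_{k'}.$$

The last term is absorbed on a small neighbourhood. ∎

**Lemma D.2.** *Fix $a^*,a_->0$ and $m\ge0$, and let $0<A_i\lesssim1$. Consider the points with $a_0\in[a_-,2]$, $a_i\in[0,A_i]$ for $1\le i\le m$, and $w_0,\dots,w_m\in B$, such that*

$$\Big\|\sum_{i=0}^ma_i\phi(w_i)-a^*\phi(0)\Big\|\lesssim\varepsilon.$$

*Their Lebesgue measure is*

$$\lesssim\varepsilon^p\prod_{i=1}^mA_i\int\prod_{i=1}^m|E(P,\varepsilon/A_i)|\,d\nu(P).$$

*Proof.* Multiply the constraint by $u\phi(w')$, and substitute $(a_i,w_i)\mapsto(ua_i,w_i+w')$. Average over $u\in[1,2]$ and $w'\in B$. It then suffices to bound the measure of the set where

$$\Big\|a_0\phi(w_0)-a'\phi(w')+\sum_{i=1}^ma_i\phi(w_i)\Big\|\lesssim\varepsilon.$$

Here $\xi=(a_0,w_0)$ and $\xi'=(a',w')$ both range over $I\times\Omega$, for a fixed compact interval $I\subset(0,\infty)$. The other variables satisfy $a_i\in[0,2A_i]$ and $w_i\in\Omega$.

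Fix $w_1,\dots,w_m$, and define

$$M=\mathrm{Id}+\sum_{i=1}^m(A_i/\varepsilon)^2\phi(w_i)\phi(w_i)^\top,\qquad f(a,w)=\varepsilon^{-1}M^{-1/2}a\phi(w).$$

The constraint forces $\|f(\xi)-f(\xi')\|\lesssim1$. For fixed $\xi$ and $\xi'$, the admissible $(a_1,\dots,a_m)$ have measure $\lesssim\prod A_i\cdot(\det M)^{-1/2}$. To see this, dominate the uniform law of each $a_i/A_i$ by a multiple of the standard Gaussian law. Then add an independent standard Gaussian vector to $\sum a_i\phi(w_i)/\varepsilon$. The result has covariance $M$, and so has density $\lesssim(\det M)^{-1/2}$.

Partition $\mathbb R^D$ into unit cubes $Q$. Each projection of $f$ onto $p$ coordinates is a polynomial map of bounded degree. The area formula and Bézout's theorem therefore give $\int_{f^{-1}Q}\mathrm{Jac}f\lesssim1$, where $\mathrm{Jac}f$ is the $p$-dimensional Jacobian. By Cauchy–Schwarz, the admissible pairs $(\xi,\xi')$ have measure

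$$\lesssim\sum_Q|f^{-1}Q|^2\lesssim\int_{I\times\Omega}\frac{d\xi}{\mathrm{Jac}f}\asymp\varepsilon^p\int_\Omega(\det J_w^\top M^{-1}J_w)^{-1/2}\,dw.$$

By (6), the total measure for the fixed $w_i$ is $\lesssim\varepsilon^p\prod A_i\cdot\nu\{P^\top MP\le1\}$. This last event implies $|P(w_i)|\le\varepsilon/A_i$ for each $i$. Integrating over the $w_i$ proves the lemma. ∎

**Proposition D.3.** *Suppose that $\int|E(P,\delta)|^h\,d\nu\lessapprox\delta^{h\kappa}$ for some $k\ge3$ and $\kappa>0$. Put $\omega(A)=A^\alpha\min\{1,\varepsilon/A\}^\kappa$. There is $k^*$ such that, for all dyadic $A_1\le\dots\le A_h\le1$,*

$$\Pi\Big(|M_\theta-M_*|_{k^*}\le\varepsilon,\ \ a_{(i)}\in(A_i/2,A_i]\text{ for }i\le h\Big)\lessapprox\varepsilon^{rp-1}\prod_{i=1}^h\omega(A_i),$$

*where $a_{(i)}$ is the $i$-th smallest weight.*

*Proof.* Cover $\mathcal W^H$ by finitely many small neighbourhoods from Lemma D.1, and take the largest $k^*$. On each neighbourhood, the components split into clusters with $|F_l|_k\lesssim\varepsilon$.

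For small $\varepsilon$, each of the $r$ clusters with $a_l^*>0$ contains a component of weight $\gtrsim1$. Select one and call it the anchor. The remaining $h$ weights, when sorted, are comparable to $a_{(1)},\dots,a_{(h)}$. There are finitely many choices of anchors and orderings, so we fix one.

Remove the constraint $\sum a_i=1$ by letting one anchor weight vary over an interval of length $\varepsilon$. This costs a factor $\varepsilon^{-1}$, and the resulting upper bound factorizes over the clusters.

In a cluster with $a_l^*=0$, every weight is $O(\varepsilon)$. Each of its components thus contributes $\lesssim A_i^\alpha\lesssim\omega(A_i)$.

In a cluster with $a_l^*>0$, the prior density is $\lesssim\prod A_i^{\alpha-1}$. Apply Lemma D.2, followed by Hölder's inequality for at most $h$ factors. The contribution is $\lessapprox\varepsilon^p\prod\omega(A_i)$, where the product is over the components other than the anchor. Multiplying over the clusters proves the claim. ∎

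**Proposition D.4.** *In all cases, $\Pi(K\le\varepsilon^2)\gtrsim\varepsilon^{rp-1+h\alpha}$. If $d=1$, or if $h$ is large in terms of $d$, then also $\Pi(K\le\varepsilon^2)\gtrsim\varepsilon^{rp-1+h\alpha_c}$.*

*Proof.* We use $K\le\int(f_\theta-f_*)^2/f_\theta$. Suppose that a component of weight $\gtrsim1$ is close to a true component $w^*=(\mu^*,V^*)$. Then $f_\theta\gtrsim\psi:=\mathcal N_{(\mu^*,3V^*/4)}$. Near $w^*$, the map $w\mapsto\mathcal N_w$ is smooth into $L^2(dx/\psi)$. Taylor's formula and the heat equation give, in this space and for any fixed $j$,

$$\mathcal N_{w^*+z}=\sum_{|\beta|\le j}\phi_\beta(z)(-\partial_x)^\beta\mathcal N_{w^*}+O([z]^{j+1}).\tag{10}$$

For the first bound, put $r$ components and their weights within $O(\varepsilon)$ of the true ones, in Euclidean distance. Give the others weights $O(\varepsilon)$ and positions in a fixed small neighbourhood of a true component. Then $K\lesssim\varepsilon^2$, and the prior mass is $\gtrsim\varepsilon^{rp-1+h\alpha}$.

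For the second bound, match $r-1$ true components in the same way, at a cost $\varepsilon^{(r-1)p}$. Place the other $m=h+1$ components around the remaining true component $w^*$. Let $j$ and $j_i$ be as in Lemma A.1.

We need positive weights $\bar a_l$ summing to one, and points $z_l=(x_l,-\mathrm{Id})$ with the $x_l$ spanning $\mathbb R^d$, at which the map

$$(\bar a,z)\mapsto\Big(\sum_{l=1}^m\bar a_l\phi_\beta(z_l)\Big)_{1\le|\beta|\le j}\tag{11}$$

vanishes and is a submersion. Vanishing means that $(\bar a,x)$ is a quadrature rule of degree $j$ for the standard Gaussian.

- For $d=1$, use the $m$-point Gauss–Hermite rule. The inequality $T_j\le3m$ implies $j\le2m-1$. The derivative is onto because the confluent Vandermonde matrix is invertible.
- For $d\ge2$, (7) gives $m\ge2D_j$ when $h$ is large. The Gaussian moment vector is interior to the convex hull of the vectors $(x^\beta)_{1\le|\beta|\le j}$. By Steinitz's theorem, it is interior to the convex hull of at most $2(D_j-1)$ of them. Add points until there are $m$. The moment vector is then a strictly positive combination of affinely spanning vectors, so the derivative in $\bar a$ is onto.

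Put $s_i=\varepsilon^{1/j_i}$. Then $s_1\ge\dots\ge s_d$ and $s_1^{j+1}\le\varepsilon$, while $s^\beta\ge\varepsilon$ for $|\beta|\le j$. Let $\mathcal Z$ be the set of $(\bar a,z)$ in a small neighbourhood of our solution for which coordinate $\beta$ of (11) has absolute value at most $\varepsilon/s^\beta$, for each $\beta$. By the submersion property,

$$|\mathcal Z|\gtrsim\varepsilon^{D_j-1}\prod_is_i^{-T_j}.$$

Take $g=u\,\mathrm{diag}(s)$ with $u$ bounded and unitriangular, and set $w_l=w^*+g\cdot z_l$, with relative weights $\bar a_l$. By (3) and (10), $K\lesssim\varepsilon^2$ on the resulting set. The substitution multiplies volume by $\prod_is_i^{(d+2)m}$.

If $s_1>s_d$, we use many matrices $u$. Split the coordinates into two blocks according to the two values of $s_i$. Let $u$ be the identity plus a lower off-diagonal block, whose entries range over a grid in $[0,1]$ of spacing $Cs_d/s_1$. There are $\gtrsim\prod_is_i^{d+1-2i}$ choices.

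For large $C$, distinct choices give disjoint parameter sets. Indeed, a common point would force $g^{-1}g'$ to be bounded, because the means in $\mathcal Z$ are bounded and uniformly span $\mathbb R^d$. But $g^{-1}g'$ has an entry of size at least $C$.

The total prior mass is therefore

$$\gtrsim\varepsilon^{(r-1)p+D_j-1}\prod_is_i^{\,b_i-T_j}=\varepsilon^{(r-1)p+\Gamma-1},$$

by (4). This is the second bound. ∎

*Proof of Theorem 4.1.* Take $h_0(d)$ large enough for Theorem 5.1 and Proposition D.4. Summing over dyadic $A\le1$ gives $\sum_A\omega(A)\lessapprox\varepsilon^{\min\{\alpha,\kappa\}}$. Hence (9) and Proposition D.3 yield

$$\Pi(K\le\varepsilon^2)\lessapprox\varepsilon^{rp-1+h\min\{\alpha,\kappa\}}.$$

If $d=1$ or $h\ge h_0$, Theorem 5.1 allows $\kappa=\alpha_c$, and Proposition D.4 gives the matching lower bound.

Set $\alpha_0=\min_{1\le h\le h_0}\alpha_c(d,h)>0$. If $h<h_0$, apply Theorem 5.1 at $h_0$ and then Hölder's inequality. This allows $\kappa=\alpha_0$. When $\alpha\le\alpha_0$, the first bound of Proposition D.4 matches.

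Finally, (4) gives $\Gamma\sim k^d/d!$ as $h\to\infty$, while $k^{d+1}/(d+1)!\sim(d+2)h$. This proves the asymptotic formula. ∎

## Appendix E: Proof of Theorem 4.2

Let $Z_n(\mathcal S)$ be the integral defining $Z_n$, restricted to a set $\mathcal S$ of parameters. For $\mathcal S=\{K\le1/n\}$, put $Y=Z_n(\mathcal S)/\Pi(\mathcal S)$. Then $\mathbb EY=1$, and Jensen's inequality gives $\mathbb E\log Y\ge-1$. So $\mathbb E|\log Y|\le3$, and Proposition D.4 gives

$$\log Z_n\ge-\lambda\log n-O_P(1).\tag{12}$$

Fix a small $\zeta>0$ and put $\varepsilon=n^{-1/2+\zeta}$. Let $\mathcal G_n$ be the event that the empirical moment generating function is within $\varepsilon/2$ of $M_*$ in the seminorm $|\cdot|_{k^*}$. Its probability under $f_*$ tends to one.

If $|M_\theta-M_*|_{k^*}>\varepsilon$, the probability of $\mathcal G_n$ under $f_\theta$ is $O(n^{-\lambda-1})$, uniformly in $\theta$. This follows from Markov's inequality applied to a sufficiently high moment of the centred sample averages. By Fubini's theorem, for every $\mathcal S$,

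$$\mathbb E[\mathbf 1_{\mathcal G_n}Z_n(\mathcal S)]\le\Pi\big(\mathcal S\cap\{|M_\theta-M_*|_{k^*}\le\varepsilon\}\big)+O(n^{-\lambda-1}).\tag{13}$$

For the whole parameter space, Proposition D.3 bounds the right side by $\varepsilon^{2\lambda-o(1)}$. Since $\zeta$ is arbitrary, Markov's inequality and (12) give the expansion of $\log Z_n$.

For the posterior statements, take $\kappa=\alpha_c$, and let $\mathcal S$ be the complement of the event in question. If $\alpha<\alpha_c$, then $\omega(A)$ peaks at $A=\varepsilon$ and decays as a power on either side. If $\alpha>\alpha_c$, it peaks at $A=1$ and decays as a power as $A$ decreases.

In both cases, Proposition D.3 bounds the right side of (13) by $n^{-\lambda-\eta'+O(\zeta)+o(1)}$, where $\eta'>0$ does not depend on $\zeta$. Choose $\zeta$ small, apply Markov's inequality, and use (12). This gives $Z_n(\mathcal S)/Z_n\to0$ in probability. ∎
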